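# Equations of the Odeco Variety: Quadrics in Low Degree, Exponential Degree in General

Claude

*Autonomous unpublished manuscript*

**Abstract**

The odeco variety is the closure of the set of tensors $\sum_i\lambda_iv_i^{\otimes d}$ with orthonormal $v_i\in\mathbb C^n$. Robeva found quadrics that vanish on it and conjectured that they define it. They define its real points, but the conjecture is known to fail for complex cubics. We study how much of it survives, for every order $d\ge3$. The quadrics generate the ideal of the variety in all degrees up to $n/2$. Every nilpotent solution of the quadrics enters the variety once enough unused variables are added. On the other hand, there is $c>0$ such that, for infinitely many $n$, the variety is not cut out by equations of degree below $2^{n^c}$. Membership is NP-hard for tensors with entries in $\mathbb Q(i)$. For nilpotent cubics, the number of variables that must be added is NP-hard to approximate within any constant factor.

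## 1 Introduction

This paper is about the following question: which equations decide whether a symmetric tensor is a limit of sums of powers of orthogonal vectors?

Fix $d\ge3$ and give $\mathbb C^n$ the bilinear form $x\cdot y=\sum x_iy_i$. We view $T\in S^d(\mathbb C^n)$ both as a multilinear form and as the polynomial $T(x)=T(x,\dots,x)$. We write $T*T'$ for the contraction of two symmetric tensors along one index.

**Definition 1.1.** A tensor is *odeco* if it equals $\sum_i\lambda_iv_i^{\otimes d}$ with orthonormal $v_i$. The *odeco variety* $Y_{n,d}$ is the closure of the set of odeco tensors.

If $T$ is odeco, then $T*T$ is symmetric in all $2d-2$ indices. These are the quadrics of Robeva [16]. Let $J$ be the ideal they generate and $X_{n,d}$ their zero set. For $T\in X_{n,d}$, the *slices* $T(x_1,\dots,x_{d-2},\cdot,\cdot)$ are commuting symmetric matrices.

**Definition 1.2.** A tensor $T\in X_{n,d}$ is *nilpotent* if all its slices are nilpotent. Its *defect* is the least $j$ such that $T$, regarded as a polynomial in $n+j$ variables, lies in $Y_{n+j,d}$.

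Section 2 recalls earlier work. In Section 3 we show that $J$ agrees with the ideal of $Y_{n,d}$ up to degree $n/2$, and that nilpotent solutions have finite defect. In Section 4 we deduce the degree bound and the hardness results from a theorem about cubics attached to graphs. Its two halves are proved in Sections 5 and 6.

## 2 Motivation

### 2.1 Real and Complex Solutions

Robeva [16] conjectured that $J$ is the ideal of $Y_{n,d}$ and proved this for $n=2$. Boralevi, Draisma, Horobeţ and Robeva [4] showed that the real points of $X_{n,d}$ are odeco. For tensors with rational entries, membership can therefore be decided in polynomial time.

Koiran [15] showed that $X_{n,3}\ne Y_{n,3}$ for large $n$, and posed the description of the closure as his main open problem. Biaggi, Draisma and Seynnaeve [1] showed that $X_{n,3}\neq Y_{n,3}$ for $n\ge12$, and that $J$ contains every quadric vanishing on $Y_{n,3}$. These results leave open whether some further equations of moderate degree repair the conjecture.

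### 2.2 Smoothable Algebras

Let $B$ be a commutative $n$-dimensional algebra with unit. Let $\varphi$ be a linear functional such that $\varphi(xy)$ is nondegenerate. With respect to this form, the tensor $\varphi(x^d)$ satisfies the quadrics, since its contraction with itself is $\varphi(x_1\cdots x_{2d-2})$. The algebra is *smoothable* if its multiplication table is a limit of tables of algebras isomorphic to $\mathbb C^n$. The link between smoothability and the odeco variety comes from [1]; see [3] for the link with border rank.

Write $Y(q)$ for the odeco variety of a nondegenerate quadratic form $q$.

**Lemma 2.1.** *If $T_t\in Y(q_t)$ and $(T_t,q_t)\to(T,q)$ with $q$ nondegenerate, then $T\in Y(q)$. In particular, if $B$ is smoothable, then $\varphi(x^d)\in Y(\varphi(x^2))$.*

*Proof.* There are linear maps tending to the identity that carry $q_t$ to $q$. For $B=\mathbb C^n$, the primitive idempotents give an orthogonal decomposition. ∎

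By *border rank* we mean the least $N$ such that a tensor is a limit of sums of $N$ powers of linear forms. Points of $Y_{n,d}$ have border rank at most $n$.

### 2.3 Related Methods

The graph calculus in Section 3 is the usual one for commutative Frobenius algebras. A symplectic version appears in [9].

Section 6 starts from the limit of the ideals of a border decomposition, as in border apolarity [5]. It then excludes deformations of negative degree, following Iarrobino and Emsalem [12] and Jelisiejew [13]. For other obstructions to smoothability see [7, 8]. Our argument differs in that it tolerates a prescribed number of extra points in the decomposition.

Hardness is known for tensor rank [11] and for other orbit closure problems [2]. Exponential degree bounds for invariants appear in [6].

## 3 What the Quadrics Determine

We prove two positive results in this section.

**Theorem 3.1.** *Every polynomial of degree at most $n/2$ that vanishes on $Y_{n,d}$ lies in $J$.*

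**Theorem 3.2.** *Every nilpotent $T\in X_{n,d}$ has finite defect.*

Nilpotency cannot be dropped from Theorem 3.2, by [1, Proposition 3.2.1 and Corollary 2.6.5]. For $d\ge4$, the range in Theorem 3.1 is correct up to a factor of about two.

**Example 3.3.** Let $d\ge4$ and $n\ge8$, and let $L$ be an isotropic subspace of dimension $k=\lfloor n/2\rfloor$. A general $T\in S^dL$ has $T*T=0$, and its second catalecticant has rank $\binom{k+1}2>n$. So some minor of degree $n+1$ vanishes on $Y_{n,d}$ but not on $X_{n,d}$.

**Lemma 3.4.** *Modulo $J$, contracting $a$ copies of $T$ along a tree gives a symmetric tensor $M_a$ that does not depend on the tree. Contracting along a connected graph that leaves $s$ free indices gives the iterated trace $M_{a,s}$ of $M_a$ of order $s$.*

*Proof.* Let $M_0$ be the bilinear form and use induction. Removing a leaf shows that the contraction is $M_{a-1}*T$, which is symmetric within each of its two groups of indices. As $M_{a-1}=M_{a-2}*T$ is symmetric, we may attach the new copy of $T$ to the last copy in $M_{a-1}$. That copy keeps $d-2\ge1$ free indices, and the symmetry of $T*T$ exchanges one of them with an index of the new copy. For a connected graph, choose a spanning tree. ∎

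*Proof of Theorem 3.1.* Put $V=\mathbb C^n$ and $A=\mathbb C[S^dV]/J$. Let $D\le n/2$, and let $L\subset V$ be isotropic of dimension $D$. Let $H_s\subset V^{\otimes s}$ be the space of tensors all of whose traces vanish. We use two facts due to Weyl [10, Chapter 10].

* Every irreducible $O(n)$-module occurs in some $H_s$.
* The isotypic part of $H_s$ for a partition of $s$ with at most $D$ rows is generated, under $O(n)$, by its intersection with $L^{\otimes s}$.

It suffices to show that an equivariant map $\Phi:H_s\to A_D$ is zero if its image vanishes on $Y_{n,d}$.

By the first fundamental theorem for $O(n)$, the map $\Phi$ is a combination of graph contractions. Graphs that join two of the $s$ inputs to each other vanish on $H_s$. By Lemma 3.4, each remaining graph is a product of at most $D$ symmetric tensors $M_{a,s'}$ with $a\ge1$. By Pieri's rule, $\Phi$ kills the isotypic parts with more than $D$ rows. So it is enough to show that $\Phi$ kills $L^{\otimes s}$.

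A value of $\Phi$ on $L^{\otimes s}$ is a combination of products of at most $D$ entries of the tensors $M_{a,s'}|_L$. On $T=\sum_{i\le D}\lambda_iv_i^{\otimes d}$, these entries are the power sums $\sum_i\lambda_i^ap_i^\gamma$. Here $p_i=v_i|_L\in L^*$, and $\gamma$ is a multi-index.

Any basis $p_1,\dots,p_D$ of $L^*$ occurs. Indeed, let $e_i$ be the dual basis of $L$ and $f_i$ the basis dual to $e_i$ in an isotropic space paired with $L$, and take $v_i=f_i+e_i/2$.

Products of at most $D$ such power sums are linearly independent. In a relation, take a product with the largest number of factors. The monomial that assigns its factors to distinct indices $i$ occurs in no other product of the relation. Hence the combination is formally zero, and so it is zero in $A$. ∎

*Proof of Theorem 3.2.* We find a large tensor in the odeco variety and degenerate it twice.

*A tensor in the odeco variety.* Let $e=d-2$, and let $x_1,\dots,x_n$ be a basis of $V=\mathbb C^n$. Define a functional $F$ on $\mathbb C[x_1,\dots,x_n]$ by $M_a$ in degree $ae+2$, for $a\ge0$, and by zero in other degrees. Since $T$ is nilpotent, $M_a=0$ for $a\ge n$.

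Choose $K\ge ne+2$ with $K\equiv1\pmod e$. Identify all the algebras $\mathbb C[x]/(x_i^K-tx_i:i\le n)$ with the span of the monomials whose exponents are below $K$, and restrict $F$ to this span. Let $R$ be the span of those monomials whose degree is positive and congruent to $1$ modulo $e$. On pairs $(r,\psi)\in R\oplus R^*$ put
$$q_t=F(r^2)+2\psi(r),\qquad T_t=F(r^d)+d\,\psi(r^{d-1}).$$

For $t\ne0$, the space $R$ consists of the functions on a finite grid that vanish at $0$ and satisfy $r(\zeta p)=\zeta r(p)$ whenever $\zeta^e=1$. Use as coordinates the values at one point of each nonzero orbit. Then $(q_t,T_t)$ is an orthogonal sum of pairs $(cr^2+2\psi r,\ cr^d+d\psi r^{d-1})$. Each pair comes from the smoothable algebra $\mathbb C[\epsilon]/(\epsilon^2)$. By Lemma 2.1, $T_0\in Y(q_0)$.

*First degeneration.* Let $t=0$, and define $\pi:R\to V$ by $\pi(r)\cdot x=F(rx)$. This map is the identity on $V$. By Lemma 3.4,
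$$F(rr')=\pi r\cdot\pi r',\qquad \pi(r_1\cdots r_{d-1})=T(\pi r_1,\dots,\pi r_{d-1},\cdot).$$
Choose a basis $b_i$ of $\ker\pi$ adapted to the filtration by order of vanishing at $0$, and let $o_i$ be the order of $b_i$. Multiply the $b_i$-coordinate of $r$ by $\tau^{-d^{o_i}}$, and the dual coordinate of $\psi$ by $\tau^{d^{o_i}}$. This preserves $q_0$.

A product of $d-1$ elements, one of which is $b_i$, is a combination of basis vectors $b_l$ with $o_l>o_i$. So every term of $T_0$ that involves a rescaled coordinate tends to zero with $\tau$. Apart from unused variables, we are left with
$$v\cdot v+2u\cdot v,\qquad T(v)+d\,T(v,\dots,v,u)\qquad(u,v\in V).$$

*Second degeneration.* Put $y=v+u$. The form becomes $y\cdot y-u\cdot u$. The tensor becomes $T(y)$ plus multiples of terms $T(y,\dots,y,u,\dots,u)$ with at least two arguments $u$.

If $n\ge2$, the slices kill a common nonzero isotropic vector $z$. This is clear if they are all zero. Otherwise, take $z$ in the image of a longest nonzero product of slices. By induction on $z^\perp/z$, there is a basis with $e_i\cdot e_j=\delta_{i+j,n+1}$ in which all slices are strictly upper triangular. Thus $T(e_i,e_j,\dots)=0$ unless $i+j>n+1$.

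Multiply the $i$-th coordinate of $u$ by $\tau^{2i-n-1}$. This preserves the form, and the tensor tends to $T(y)$ as $\tau\to0$. ∎

## 4 What the Quadrics Miss

We now show that no equations of moderate degree complete the quadrics.

**Theorem 4.1.** *Fix $d\ge3$. There is $c>0$ such that the following hold.*

1. *For infinitely many $n$, some affine line in $X_{n,d}$ meets $Y_{n,d}$ in a finite set of at least $2^{n^c}$ points. For these $n$, every set of polynomials with zero set $Y_{n,d}$ contains one of degree at least $2^{n^c}$.*
2. *Given $T\in X_{n,d}$ with entries in $\mathbb Q(i)$, it is NP-hard to distinguish the case $T\in Y_{n,d}$ from the case that $T$ has border rank greater than $n+n^c$.*
3. *For $d=3$, it is NP-hard to approximate the defect of a nilpotent $T\in X_{n,3}$ with entries in $\mathbb Q(i)$ within any constant factor.*

Our examples come from cubics. Let $\dim V=k$ and $g\in S^3V^*$. Let $U$ be a $j$-dimensional space with a nondegenerate symmetric form. Define the Gorenstein algebra
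$$B_j(g)=\mathbb C1\oplus V\oplus U\oplus V^*\oplus\mathbb C\omega .$$
Its products are $xx'=g(x,x',\cdot)$, $xf=f(x)\omega$ and $uu'=(u\cdot u')\omega$, for $x,x'\in V$, $f\in V^*$ and $u,u'\in U$. All other products of summands different from $\mathbb C1$ are zero.

Let $\varphi$ be the coefficient of $\omega$, and put $T_j(g)=\varphi(x^d)$. The form $\varphi(xy)$ does not depend on $g$, and it can be diagonalized to the identity over $\mathbb Q(i)$. So $T_j(g)$ is a point of $X_{2k+2+j,d}$ that depends affinely on $g$.

**Definition 4.2.** A *network* is a connected simple bipartite graph $\mathcal N$ with at least one edge, together with nonzero vectors $z_e$, one for each edge, that span a space $Z_0$. A *drawing* assigns a position $P_\nu\in Z_0$ to each node so that $P_\nu-P_{\nu'}\in\mathbb Cz_e$ for each edge $e=\nu\nu'$. It is *proper* if adjacent nodes have different positions. Its *cost* is the dimension of
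$$\Big\{\sum_{e=\nu\nu'}c_e\,z_e\,(P_\nu+P_{\nu'})\ :\ \sum_ec_ez_e=0\Big\}\subset S^2Z_0 .$$

These drawings are the parallel drawings of rigidity theory [18].

**Theorem 4.3.** *From a network and an integer $m\ge1$ one can construct, in time polynomial in $m$ and the size of the network, a cubic $g$ in $k$ variables with the following properties.*

1. *If $j\ge0$ and some proper drawing uses at most $\dim Z_0+1+j$ positions, then $B_{2j}(g)$ is smoothable.*
2. *If every nonconstant drawing has cost greater than $m$, then every $T_j(g)$ has border rank greater than $2k+1+m$.*

*For a fixed graph, $Z_0$ and $m$, the cubic depends affinely on the vectors $z_e$.*

**Example 4.4.** Take a 4-cycle with directions $u,v,u,v$. Its drawings are parallelograms. The nonconstant ones have cost $1$, since the space in Definition 4.2 is spanned by $uv$. A proper drawing uses $4=\dim Z_0+2$ positions, so $B_2(g)$ is smoothable.

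*Proof of Theorem 4.1.* We reduce from Partition [14]. Given a nonzero $a\in\mathbb Z^p$, the question is whether $a\cdot x=0$ for some $x\in\{\pm1\}^p$. We may assume that $p$ is even. The construction below also makes sense for complex $a\neq0$. Fix an integer $\delta\ge5$.

*A linear system.* Consider arrays $\lambda=(\lambda_\tau)_{\tau\in[p]^\delta}$, subject to the following equations:

* $\lambda_\tau=\lambda_{\tau'}$, for distinct $\tau,\tau'$ in which every index occurs with the same parity;
* $\sum_ia_i\lambda_{\sigma i}=0$, for $\sigma\in[p]^{\delta-1}$.

Call $h_\sigma(\lambda)=(\lambda_{\sigma i})_i\in\mathbb C^p$ the *rows* of $\lambda$. If $x$ solves the instance, then $\lambda=x^{\otimes\delta}$ solves the system and its rows are $\pm x$.

Suppose that the instance has no solution. Let $\lambda\ne0$ solve the system, and let $H$ be the span of its rows, so that $\lambda\in S^\delta H$. The quadrics $x_i^2-x_1^2$ and $(a\cdot x)^2$ have no common nonzero root. Their restrictions to $H$ therefore span a space containing a regular sequence of length $\dim H$. Hence they generate all forms on $H$ of degree greater than $\dim H$. Since $\lambda$ annihilates their multiples of degree $\delta$, we get $\dim H\ge\delta$.

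*The network.* Let $Z_0$ have a basis consisting of the unit arrays $e_\tau$, one vector $f_A$ for each equation $A$ of the system, the basis $b_1,\dots,b_p$ of $\mathbb C^p$, and vectors $u_1,\dots,u_\mu$. Join two nodes $o,o'$ by internally disjoint paths with the following successive directions:

* one path with directions $e_\tau$, for $\tau\in[p]^\delta$;
* for each $A$, a path with directions $e_\tau+A(e_\tau)f_A$;
* for each $\sigma$ and each sign, a path with directions $e_\tau\pm h_\sigma(e_\tau)$, followed by
$$u_1,\ \dots,\ u_\mu,\ \ b_1+u_1+\dots+u_\mu,\ \ b_2,\ \dots,\ b_p .$$

Let $\mu$ be twice the number of edges whose direction is not one of the $u_i$. All paths have even length, and the directions span $Z_0$.

The directions along each path are independent. So a drawing with $P_o=0$ is determined by $\lambda=P_{o'}$, which can be any solution of the system. On each path, the first $p^\delta$ edges are traversed with coefficients $\lambda_\tau$. On the path with $h=\pm h_\sigma(\lambda)$, each $u_i$ has coefficient $h_1$, and the last $p$ edges have coefficients $-h_1,\dots,-h_p$.

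Apply Theorem 4.3 with $m=\delta\mu-1$.

If the instance has a solution $x$, then $\lambda=x^{\otimes\delta}$ gives a proper drawing. The heads of the $u_i$-edges occupy at most $2\mu$ positions, because $h=\pm x$. So there are at most $1+5\mu/2$ positions in all. As $\dim Z_0\ge\mu$, the algebra $B_{3\mu}(g)$ is smoothable.

Suppose that the instance has no solution, and take a nonconstant drawing. Compare the $u_i$-edges on the two paths for the same $\sigma$. They contribute a quadric congruent to $4u_ih_\sigma(\lambda)$ modulo $S^2\langle u_1,\dots,u_\mu\rangle$. So the cost is at least $\delta\mu$, and every $T_j(g)$ has border rank greater than $2k+\delta\mu$.

*Part 2.* Take $\delta=5$, $T=T_{3\mu}(g)$ and $n=2k+2+3\mu$. In the first case, $T\in Y_{n,d}$ by Lemma 2.1. In the second, its border rank exceeds $n+\mu$. Finally, $n\le p^{O(1)}$ and $\mu\ge p$.

*Part 1.* Take $a=(\theta,1,2,4,\dots,2^{p-2})$ with $\theta\in\mathbb C$. The tensors of Part 2 trace out an affine line. They lie in $Y_{n,d}$ exactly for the $2^{p-1}$ values $\theta=\pm1\pm2\pm\dots\pm2^{p-2}$. A polynomial of smaller degree that vanishes on $Y_{n,d}$ vanishes on the whole line.

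*Part 3.* Regard $g$ as a nilpotent point of $X_{2k,3}$, using the hyperbolic form on $V\oplus V^*$.

Suppose that $B_{3\mu}(g)$ is smoothable. In $\varphi(x^3)$, scale $V$ by $t^{-1}$ and $V^*$ by $t$, and multiply by $t^3$. The limit as $t\to0$ is $g$, so the defect is at most $3\mu+2$.

Conversely, suppose that the defect is $j$. The unitalisation of $g\in Y_{2k+j,3}$, in the sense of [1, Section 6], is $T_j(g)$. Unitalisation preserves the odeco variety [1, Proposition 6.2.7], so $T_j(g)$ has border rank at most $2k+2+j$. For an instance with no solution, this forces $j\ge\delta\mu-1$. Since $\delta$ is arbitrary, Part 3 follows. ∎

## 5 The Cubic of a Network

Here we construct $g$ and prove the first half of Theorem 4.3. Put
$$\kappa=1+25(m+1)^2,\quad r_0=2|E(\mathcal N)|+14,\quad r=(m+1)r_0,\quad \rho=r(m+r_0+1)+\kappa,$$
and choose a prime $\Delta$ with $3\rho<\Delta\le6\rho$.

Let $G$ be the incidence graph of the points of $\mathbb F_\Delta^3$ and the lines with directions $(1,t,t^2)$, as in [17]. It is bipartite and $\Delta$-regular. Any three of the directions are independent. So $G$ has no cycle of length at most $6$, and every vertex is within distance $7$ of any given point. Thus its cycle space is generated by cycles of length at most $14$. Being connected, regular and bipartite, $G$ is 2-connected.

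Fix an edge of $G$, and take a copy $G_\nu$ of $G$ for each node $\nu$. For each edge $e=\nu\nu'$ of $\mathcal N$, join each end of the fixed edge in $G_\nu$ to the corresponding vertex of $G_{\nu'}$. This gives a connected bipartite graph $\Gamma$, with sides $\Gamma_+$ and $\Gamma_-$.

The joining edges are called *outer* and receive the direction $z_e$. The other edges are *inner*. Introduce a symbol $y_t$ for each vertex $t$. An inner edge $vv'$ with $v\in\Gamma_+$ receives the direction $z_{vv'}=y_v-y_{v'}$. Put $z_{vv'}=0$ for non-edges.

Let $Z$ be the direct sum of $Z_0$ and the span of the inner directions. With new variables $w_t^j$, define
$$g=\sum_{j=1}^{\Delta}\ \sum_{v\in\Gamma_+,\ v'\in\Gamma_-}z_{vv'}\,w_v^j\,w_{v'}^j .\tag{5.1}$$
Thus $V=Z^*\oplus W$, where $W$ has a basis $\xi_t^j$ dual to the $w_t^j$. We use the following notation.

* *Layer $j$* consists of the variables $w_t^j$, and $W_\pm^j$ is the span of the $\xi_t^j$ with $t\in\Gamma_\pm$.
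* $N(t)$ is the set of inner neighbours of $t$.
* $S_t\subset Z$ is the span of the directions of all edges at $t$.
* $e_t\in Z^*$ is the coefficient of $y_t$. It vanishes on $Z_0$.

A cubic is *concise* if no nonzero directional derivative annihilates it. The cubic $g$ is concise, because the directions span $Z$, and $\partial_{e_t}\partial_\xi g\ne0$ whenever $\xi\in W$ has a nonzero coordinate at $t$.

**Lemma 5.1.** *Let $g\in S^3V^*$ be concise. Let $B$ be smoothable of dimension $2k+2+j$, with $\varphi(xy)$ nondegenerate. Suppose that a linear map $\iota:V\to B$ satisfies $\varphi(1)=\varphi(\iota x)=\varphi((\iota x)^2)=0$ and $\varphi((\iota x)^3)=g(x)$. Then $B_j(g)$ is smoothable.*

*Proof.* The space $L=\mathbb C1+\iota V$ is isotropic, and it has dimension $k+1$ by conciseness. Give the terms of
$$\mathbb C1\subset L\subset L^\perp\subset\ker\varphi\subset B$$
the degrees $0,2,3,4,6$. This filtration is multiplicative. Its associated graded algebra is $B_j(g)$, which is therefore a limit of algebras isomorphic to $B$. ∎

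Taking $V=0$ and $B=\mathbb C^{j+2}$ shows that $B_0(0)$ is smoothable, for the zero cubic on a space of any dimension $j/2$.

**Lemma 5.2.** *Let $g\in S^3V^*$ be concise, and suppose that*
$$g=\sum_iF_i+\sum_{i<l}(P_i-P_l)\,\Omega_{il},$$
*with subspaces $L_i\subset V^*$, cubics $F_i\in S^3L_i$, quadrics $\Omega_{il}\in L_iL_l$ and $P_i\in V^*$. If each $B_0(F_i)$ is smoothable and $\sum_i(\dim L_i+1)\le k+1+j$, then $B_{2j}(g)$ is smoothable.*

*Proof.* Adding indices with $L_i=0$, we may assume equality. Let $B=\prod_iB_0(F_i)$, with the sum of the functionals. For $x\in V$, let $x_i$ be its image in $L_i^*$. Lift $\Omega_{il}$ to a bilinear form in $L_i\otimes L_l$, and define $\theta_i(x)\in L_i$ by
$$6\,\theta_i(x)=\sum_{l>i}\Omega_{il}(\cdot,x_l)-\sum_{l<i}\Omega_{li}(x_l,\cdot).$$
Let $\iota(x)$ have components $P_i(x)+x_i+\theta_i(x)$. Then $\varphi(1)=\varphi(\iota x)=0$, and
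$$\varphi((\iota x)^2)=2\sum_i\theta_i(x)(x_i)=0,\qquad\varphi((\iota x)^3)=\sum_i\big(F_i(x)+6P_i(x)\,\theta_i(x)(x_i)\big)=g(x).$$
Now apply Lemma 5.1. ∎

*Proof of Theorem 4.3(1).* For each position $P_i$ of the drawing, let $F_i$ be the part of (5.1) given by the inner edges of the $G_\nu$ placed at $P_i$. Let $L_i$ be the span of its directions and of its variables $w_t^j$. As before, $F_i$ is concise.

First apply Lemma 5.2 to $F_i$, with one index for each vertex $t\in G_\nu$. Use the subspace $\langle w_t^1,\dots,w_t^\Delta\rangle$, the zero cubic, and the position $y_t-y_{t_\nu}$, where $t_\nu\in G_\nu$ is a base vertex. Merge all the base vertices into a single index. The number of indices then exceeds the dimension of the span of the directions by exactly one. So $B_0(F_i)$ is smoothable.

The drawing is proper, so each outer edge joins two different positions and its direction is a multiple of their difference. Also $\sum_i\dim L_i=k-\dim Z_0$. A second application of Lemma 5.2, now to $g$, finishes the proof. ∎

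## 6 The Lower Bound

It remains to prove Theorem 4.3(2). We will extract a first-order deformation from a border decomposition and show that it is given by a drawing of small cost.

Let $E\subset S^2V^*$ be the span of the partial derivatives of $g$, and let $I=E^\perp\subset S^2V$. For a space $E'$ of quadrics, let $E'^{(1)}$ be the space of cubics whose partial derivatives all lie in $E'$.

We grade everything by the degree in $Z$ and by the *$j$-weights* for $1\le j\le\Delta$. The variable $w_t^j$ has $j$-weight $\pm1$ for $t\in\Gamma_\pm$, and all other variables have $j$-weight $0$. The corresponding torus preserves $E$ and $I$. Statements about $\Gamma_+$ also hold with the two sides exchanged.

### 6.1 Two Estimates

**Lemma 6.1.** *Let $\xi\in W_+^j$ have $\xi_v\ne0$. Let $S$ be a set of at most $\rho$ vertices that does not contain $v$. Consider $g(x,\xi,\xi')$ for $\xi'\in W_-^j$ and for $x\in Z^*$ vanishing on all $S_b$ with $b\in S$. This bilinear form has rank greater than $\rho$.*

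*Proof.* We may use $x=e_t$ for any $t\notin S\cup N(S)$. Up to a scalar, the resulting functional of $\xi'$ is
$$\xi_t\sum_{t'\in N(t)}\xi'_{t'}\quad(t\in\Gamma_+),\qquad\qquad \xi'_t\sum_{b\in N(t)}\xi_b\quad(t\in\Gamma_-).$$
Suppose that $\rho+1$ vertices of the support of $\xi$ lie outside $S\cup N(S)$. Each has an inner neighbour not shared with the others, and we get $\rho+1$ independent functionals.

Otherwise, the support lies in $S'\cup N(S)$ for some $S'\supset S$ with $|S'|\le2\rho$. Call $t\in N(v)$ bad if it lies in $S\cup N(S)$, or if it has an inner neighbour other than $v$ in the support. For each bad $t$, some path of length at most $3$ in a copy of $G$ starts with $vt$ and ends in $S'$. Since $G$ has no cycle of length at most $6$, there are at most $2\rho$ bad vertices. The other $t\in N(v)$ give at least $\Delta-2\rho>\rho$ coordinate functionals. ∎

In particular, for $0\ne\xi\in W$, the matrix $\partial_\xi g\in Z\otimes W^*$ has rank greater than $\rho$. For $0\ne x\in Z^*$, the quadric $\partial_xg$ is nonzero on every layer. So $E$ contains no nonzero quadric of rank at most $2$.

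**Lemma 6.2.** *If $E\subset E'$ and $\dim E'/E\le m+1$, then $\dim E'^{(1)}\le\kappa$.*

*Proof.* Put $m'=m+1$. By semicontinuity we may degenerate $E'$ under the torus and assume that it is graded. For all but $2m'$ layers $c$, the spaces $E'$ and $E$ agree in all nonzero $c$-weights. Fix four such layers.

Let $C\in E'^{(1)}$ be homogeneous for the grading. It has $c$-weight zero for one of the four layers $c$. Its part involving that layer is $\sum C_{vv'}w_v^cw_{v'}^c$, where the $C_{vv'}$ are linear forms. Its derivatives along layer $c$ lie in $E$. Hence $C_{vv'}=\sum_bD_{bv}z_{bv'}$ for some scalars $D_{bv}$, and likewise $C_{vv'}\in S_v$.

For $b\ne v$ and $v'\in N(b)$, the coefficient of $y_b$ in $C_{vv'}$ shows that $D_{bv}=0$. So $C_{vv'}=D_{vv}z_{vv'}$, and the same holds with a scalar depending only on $v'$. As $\Gamma$ is connected, subtracting a multiple of $g$ makes $C$ independent of layer $c$.

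Let $F_c$ consist of the elements of $E'\cap(S^2Z\oplus S^2W^*)$ that do not involve layer $c$. It meets $E$ trivially, so $\dim F_c\le m'$.

Let $F_0$ be spanned by the elements of $E'\cap(Z\otimes W^*)$ of rank at most $m'$. If $m'+1$ of them were independent, a nonzero combination would lie in $E$ and have rank at most $m'(m'+1)\le\rho$. So $\dim F_0\le m'$.

If $C$ has $Z$-degree $0$ or $3$, its derivatives lie in $F_c$. If it has $Z$-degree $1$, its derivatives along $Z^*$ lie in $F_c$. Then $C$ involves at most $m'$ linear forms from $Z$, and its derivatives along $W$ lie in $F_0$. The case of $Z$-degree $2$ is the same, with $Z^*$ and $W$ exchanged.

Therefore $E'^{(1)}\subset\mathbb Cg+F^{(1)}$, where $F$ is the sum of $F_0$ and the four $F_c$. Every quadratic divisor of a leading monomial of $F^{(1)}$ is a leading monomial of $F$. A cubic monomial is determined by at most two of its quadratic divisors. Hence $\dim F^{(1)}\le(\dim F)^2\le25m'^2$. ∎

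### 6.2 From a Border Decomposition to a Deformation

A *syzygy* of $I'\subset S^2V$ is an element $\sum x_i\otimes q_i\in V\otimes I'$ with $\sum x_iq_i=0$ in $S^3V$. For $P\in V^*$, the *translation* by $P$ is the map $\ell_P:xx'\mapsto P(x)x'+P(x')x$. On a syzygy it satisfies
$$\sum x_i\ell_P(q_i)=-\sum P(x_i)q_i\in I'.\tag{6.1}$$

**Lemma 6.3.** *Suppose that some $T_j(g)$ has border rank at most $2k+1+m$. Then there are a graded subspace $I'\subset I$ of codimension at most $m$, a graded subspace $V'\subset V$ of codimension at most $\kappa$, and a homogeneous linear map $\ell:I'\to V$ that is not a translation, such that*
$$\sum_ig(x_i,\ell(q_i),x)=0\quad\text{for all syzygies of }I'\text{ and all }x\in V'.\tag{6.2}$$

*Proof.* Write $T_j(g)$ as the limit of a sequence, indexed by $t$, of combinations of $2k+1+m$ powers of linear forms $p_i$ on $B_j(g)$. After a perturbation and rescaling, $p_i(1)=1$. Restriction to $V$ turns the $p_i$ into points of $V^*$.

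Let $J_t\subset\mathbb C\oplus V\oplus S^2V$ be the space of polynomials of degree at most $2$ that vanish at these points. Passing to a subsequence, $J_t$ has constant dimension and tends to a space $I'$. Elements of $I'$ contract $T_j(g)$ to zero, so they map to zero in $B_j(g)$. Thus $I'\subset I$. Since $I$ has codimension $2k+1$ in $\mathbb C\oplus V\oplus S^2V$, the space $I'$ has codimension at most $m$ in $I$. For large $t$,
$$J_t=\{q-\ell_t(q)-c_t(q):q\in I_t\},$$
where $I_t\subset S^2V$ tends to $I'$, and $\ell_t:I_t\to V$ and $c_t:I_t\to\mathbb C$ are linear.

Suppose that $\ell_t$ is a translation for infinitely many $t$. After translating the points, each $q\in I_t$ is constant on them. So a subspace $I_t'\subset I_t$ of codimension at most $1$ vanishes on them. The points impose at least $2k+1$ conditions on polynomials of degree at most $2$. Hence their squares span at least $k$ dimensions, and so do their cubes. The cubes lie in $(I_t'^{\perp})^{(1)}$. In the limit this contradicts Lemma 6.2, since $k>\kappa$.

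We may therefore take the component of $\ell_t$ orthogonal to the translations, for a fixed Hermitian metric, and scale it to norm one. A subsequence converges to a map $\ell:I'\to V$ that is not a translation.

For a syzygy of $I_t$, the polynomial $\sum x_i(q_i-\ell_t(q_i)-c_t(q_i))$ has degree at most $2$ and vanishes at the points. Hence $\sum x_i\ell_t(q_i)\in I_t$. By (6.1), the same holds for the normalized map. In the limit,
$$\sum x_i\ell(q_i)\in I\tag{6.3}$$
on a space $\Sigma$ of syzygies of $I'$ with $\dim\Sigma=k\dim I'-\dim S^3V$.

Translations restrict injectively to every subspace $I'\subset I$ of codimension at most $m$. Otherwise $PV^*\subset I'^\perp$ for some $P\neq0$, and then $P^2V^*\subset(I'^\perp)^{(1)}$, contrary to Lemma 6.2. Consider the triples consisting of $I'$, $\Sigma$ and a nonzero class $\ell$ modulo translations and scaling, subject to (6.3). They form a nonempty projective variety on which the torus acts. By Borel's fixed point theorem we may take $I'$ graded and $\ell$ homogeneous.

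The codimension of $\Sigma$ among all syzygies of $I'$ is $\dim(I'^\perp)^{(1)}\le\kappa$. So the classes of $\sum x_i\ell(q_i)$ in $S^2V/I\cong V^*$ span a graded space of dimension at most $\kappa$. Let $V'$ be its annihilator. ∎

### 6.3 From a Deformation to a Drawing

Fix $I'$, $V'$ and $\ell$ as in Lemma 6.3. Put $E'=I'^\perp$, and let $\ell^*:V^*\to S^2V^*/E'$ be the transpose of $\ell$. The transpose of $\ell_P$ is multiplication by $P$.

Call a layer $c$ *clean* if $\ell$, $E'/E$ and $V/V'$ have only $c$-weight zero. At most $3+2m+\kappa$ layers are not clean.

**Lemma 6.4.** *If every nonconstant drawing has cost greater than $m$, then there is $P\in V^*$ such that $\ell^*(f)\equiv Pf$ for all $f\in Z$ and all variables $f$ of clean layers.*

*Proof.* Fix a clean layer and omit its superscript. Let $\widetilde Z\supset Z$ be the span of the variables outside this layer. The letters $v,b,\beta$ denote vertices of $\Gamma_+$, and $v',b'$ denote vertices of $\Gamma_-$. Weights refer to the fixed layer.

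Put $Q_{v'}=\partial g/\partial w_{v'}=\sum_bz_{bv'}w_b$. These quadrics span the part of $E'$ of weight $1$. Choose representatives
$$\ell^*(w_b)\equiv\sum_vD_{bv}w_v,\qquad D_{bv}\in\widetilde Z .$$

By (6.2), the functional $x\otimes q\mapsto\langle q,\ell^*(\partial_xQ_{v'})\rangle$ on $V\otimes I'$ factors through $S^3V$. So there is a cubic $C$ of weight $1$ with $\partial_xC\equiv\ell^*(\partial_xQ_{v'})$ modulo $E'$ for all $x$. Its derivatives with respect to the $w_{b'}$ lie in $E'$ and have weight $2$, so they vanish. Thus $C=\sum_vR_{vv'}w_v$ with $R_{vv'}\in S^2\widetilde Z$.

Differentiating with respect to $w_v$ gives
$$\ell^*(z_{vv'})\equiv R_{vv'}.\tag{6.4}$$
Differentiating in the directions outside the layer gives linear forms $D'_{b'v'}\in\widetilde Z$ such that the Hessian of $R_{vv'}$ is
$$\sum_bz_{bv'}\otimes D_{bv}+\sum_{b'}D'_{b'v'}\otimes z_{vb'} .\tag{6.5}$$
In particular, (6.5) is symmetric.

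*The matrices $D$ and $D'$ can be made diagonal.* Note that if $b\ne v$, at most one inner neighbour of $b$ is adjacent to $v$.

Let $bv'$ and $vb'$ be inner edges, with $v$ and $v'$ not adjacent. Evaluating the symmetry of (6.5) on $(e_b,e_{b'})$ gives
$$D_{bv}(e_{b'})=D'_{b'v'}(e_b).$$
Hence, for fixed $b$ and $b'$, the number $D_{bv}(e_{b'})$ is the same for all $v\in N(b')\setminus\{b\}$. We make it zero by adding a multiple of $Q_{b'}$ to the representative of $\ell^*(w_b)$. Then also $D'_{b'v'}(e_b)=0$ whenever $bv'$ is inner and $b'\ne v'$.

Now let $bv'$ be inner, with $v$ not adjacent to $v'$. Contracting (6.5) with $e_b$ on either side gives
$$D_{bv}=\sum_{\beta}D_{\beta v}(e_b)\,z_{\beta v'}\in S_{v'} .\tag{6.6}$$
For distinct $v',v''\in N(b)$, the sets $\{v'\}\cup N(v')$ and $\{v''\}\cup N(v'')$ meet only in $b$. The $y$-coefficients of any direction sum to zero, so $S_{v'}\cap S_{v''}\subset Z_0$. Thus $D_{bv}\in Z_0$ whenever $b\ne v$. The right side of (6.6) then vanishes, and so $D_{bv}=0$ for $b\neq v$. With the sides exchanged, the same argument gives $D'_{b'v'}=0$ for $b'\ne v'$.

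*The diagonal entries form a drawing.* Put $P_v=D_{vv}$ and $P_{v'}=D'_{v'v'}$. For an edge $vv'$, (6.4) and (6.5) now say
$$P_v-P_{v'}\in\mathbb Cz_{vv'},\qquad\ell^*(z_{vv'})\equiv\tfrac12z_{vv'}(P_v+P_{v'}).\tag{6.7}$$
On an inner edge, write $P_v-P_{v'}=t_{vv'}(y_v-y_{v'})$. Summing around a cycle of $G_\nu$ shows that $t_{vv'}$ is constant on the cycle. By 2-connectivity it has a single value $t_\nu$ on $G_\nu$.

The two outer edges over an edge $\nu\nu'$ form a 4-cycle with one edge of $G_\nu$ and one of $G_{\nu'}$. Summing around it gives $t_\nu=t_{\nu'}=0$. So $P_t$ is constant on each $G_\nu$, and its values form a translate of a drawing of $\mathcal N$.

By (6.7) and the linearity of $\ell^*$, the space that defines the cost of this drawing lies in $E'\cap S^2Z$. This intersection has dimension at most $m$, since $E\cap S^2Z=0$. So the drawing is constant, say with value $P$. Then $\ell^*(f)\equiv Pf$ for $f\in Z$ and for $f=w_v$.

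The argument applies to both sides of every clean layer, and it always gives the same $P$. Indeed, suppose that $(P-P')Z\subset E'$ with $P\ne P'$. Since $\dim Z>m$, the space $E$ would contain a nonzero quadric of rank at most $2$. ∎

*Proof of Theorem 4.3(2).* Suppose that the border rank is at most $2k+1+m$, and apply Lemmas 6.3 and 6.4. By (6.1), subtracting $\ell_P$ preserves (6.2). So we may assume that $\ell$ takes its values in the layers that are not clean. We show that $\ell=0$, which contradicts Lemma 6.3.

*Short generators.* The space $I$ is spanned by sums of at most $r_0$ products, as follows.

* $S^2Z^*\subset I$ is spanned by products of vectors $e_t$ and vectors in $Z_0^*$.
* Contraction with $g$ sends $e_{v'}\xi_v^j$ to a nonzero multiple of $w_{v'}^j$ when $vv'$ is inner. The space $Z^*\xi_v^j$ is spanned by these products and by products whose image involves at most $|E(\mathcal N)|$ variables. So $I\cap(Z^*\otimes W_+^j)$ is spanned by tensors of rank at most $r_0$.
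* In $S^2W$, the edge monomial $\xi_v^j\xi_{v'}^j$ is sent to a multiple of $z_{vv'}$, and all other monomials lie in $I$. The relations among edge monomials are generated by differences between layers, cycles of length at most $14$, and relations among the outer edges of one layer.

The span of any set of these generators meets $I'$ in a space spanned by combinations of at most $m+1$ of them. As $I'$ is graded, it suffices to treat such combinations $q$ of each of the three types. Each is a sum of at most $r$ products.

Fix a layer $j$ that is not clean, and let $\xi$ be the component of $\ell(q)$ in $W_+^j$. We show that $\xi=0$. The side $W_-^j$ is treated in the same way.

*Type $S^2Z^*$.* Write $q=\sum_{i\le m+1}x_ix_i'$ as in the first item. Take $x\in Z^*$ with all $xx_i'\in I'$, which imposes at most $m(m+1)$ conditions. Then $x\otimes q-\sum x_i\otimes xx_i'$ is a syzygy.

Take $\xi'\in W_-^j\cap V'$ with $g(x_i,\xi',\cdot)=0$ for all $i$, which imposes at most $\kappa+(m+1)r_0$ conditions. Then (6.2) gives $g(x,\xi,\xi')=0$. So this bilinear form has rank at most $\rho$, and $\xi=0$ by Lemma 6.1.

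*The other two types.* Write $q=\sum_{i\le r}x_i\eta_i$. Either all $x_i\in Z^*$ and all $\eta_i$ lie in a single $W_\pm^{l}$, or each $x_i\eta_i$ is a multiple of a monomial in $S^2W$.

Choose a clean layer $c$ that does not occur in $q$, and let a bar denote transport from layer $j$ to layer $c$. For $\xi'\in W_-^j$ put
$$q_i=\begin{cases}\xi'\eta_i-\bar\xi'\bar\eta_i&\text{if }\eta_i\in W_+^j,\\ \xi'\eta_i&\text{otherwise,}\end{cases}\qquad\qquad\bar q=\sum_{\eta_i\in W_+^j}x_i\bar\eta_i .$$
These elements lie in $I$, and $\bar q\in I'$ because $c$ is clean. Imposing at most $rm$ conditions on $\xi'$, we also have all $q_i\in I'$. Then
$$\xi'\otimes q-\sum x_i\otimes q_i-\bar\xi'\otimes\bar q$$
is a syzygy. Since $\ell$ has no component in layer $c$, (6.2) gives
$$g(x,\xi,\xi')=\sum_ig(x,x_i,\ell(q_i))\qquad\text{for }x\in Z^*\cap V'.\tag{6.8}$$
If the $x_i$ lie in $Z^*$, the right side is zero, and $\xi=0$ by Lemma 6.1.

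Now let $q\in S^2W$. Suppose first that no monomial of $q$ has both factors at a given vertex $v$. We may then take each $x_i$ at a vertex $b_i\ne v$. The right side of (6.8) vanishes when $x$ kills all the $S_{b_i}$, and so $\xi_v=0$ by Lemma 6.1.

Such short elements span the space of all elements of $I'\cap S^2W$ having no monomial with both factors at $v$. Letting $v$ and $j$ vary, we see that $\ell$ kills every element of $I'\cap S^2W$ having no monomial with both factors at a single vertex.

Finally, for an arbitrary short $q\in S^2W$, require also that $\xi'$ vanish at the vertices of the $\eta_i$. This imposes at most $r$ more conditions, and it gives $\ell(q_i)=0$ for all $i$. By (6.8), the form $g(x,\xi,\xi')$ has rank at most $rm+r+\kappa\le\rho$. So $\xi=0$ by Lemma 6.1. ∎

We have not tried to optimize the exponent $c$ in Theorem 4.1, and it is small. The proof of Theorem 3.2 bounds the defect only by $n^{O(n)}$ for fixed $d$. This leaves the following problem.

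**Question 6.5.** For fixed $d$, is the defect of every nilpotent $T\in X_{n,d}$ bounded by a polynomial in $n$?
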